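\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand\thealgorithm{\Alph{algorithm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\begin{frontmatter}

\title{The Cost of Keeping Replicas Together: A Worst-Case Bit Lower Bound for Parallel Nonconvex Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Event-triggered training methods decide separately for each parameter whether it is worth communicating. We ask how much communication is necessary when $n$ processors sample the same distribution and entry $j$ of a stochastic gradient has standard deviation at most $\sigma_j$. In nonconvex problems, even parameters that are too quiet to be worth averaging can force communication, because the model replicas must be kept together. Let $T$ be the iteration bound of exact gradient descent and $b\ge1$ the local batch size needed for the target accuracy. We prove that every protocol with linear speedup, whatever its triggers, compression or randomization, sends $\tilde\Omega(nT\cD/b^2)$ bits in the worst case, where $\cD$ is an effective model size determined by the $\ell_1$ tail of $(\sigma_j)$. The bound assumes that $n$ and $T$ exceed a fixed polylogarithm and that the noise is spread over at least a fixed power of $nTb$ parameters. It is tight up to logarithms when $b$ is polylogarithmic, if shared randomness and local computation are free. For convex objectives a smaller size, determined by the $\ell_2$ tail, suffices. For each $\alpha\in(0,1)$ this gives a family of noise profiles on $d$ parameters for which convex training takes $\mathrm{polylog}(d)$ bits and nonconvex training takes $d^{1-\alpha}$ bits, up to logarithms.
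\end{abstract}

\end{frontmatter}

\section{Introduction}

Large neural networks are commonly trained on many processing elements (PEs), each holding a replica of the model and drawing its own samples. The aim is linear speedup: $n$ PEs should finish in an $n$-th of the iterations that stochastic gradient descent (SGD) takes on one. The price is communication, which grows with the model and often dominates the running time.

EventGraD, by Ghosh, Aquino and Gupta~\cite{eventgrad}, tries to communicate only what is necessary. It gives each weight tensor its own threshold, since different tensors evolve differently, and it can sparsify the messages that remain. Its analysis replaces all thresholds by one common bound and does not count messages. The question behind the method is therefore left open: given that parameters differ, how much communication do they really need?

When all PEs sample the same distribution, as in~\cite{eventgrad}, communication serves two purposes. It averages noise, and it keeps the replicas close enough that their gradients are useful to each other. The first purpose is well understood. If it were the only one, a large layer whose gradient every PE already knows accurately could be updated locally and never sent. We show that this is correct for convex objectives and false for nonconvex ones.

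Order the noise levels of the $d$ parameters as $\sigma_1\ge\dots\ge\sigma_d$, write $\|\sigma\|^2=\sum_j\sigma_j^2$, and define
\begin{equation}\label{eq:sizes}
\begin{split}
\cS&=\min\Big\{k\ge1:\ n\sum_{j>k}\sigma_j^2\le\|\sigma\|^2\Big\},\\
\cD&=\min\Big\{k\ge1:\ n\Big(\sum_{j>k}\sigma_j\Big)^2\le k\|\sigma\|^2\Big\}.
\end{split}
\end{equation}
Averaging only the first $\cS$ entries of a gradient at most doubles the variance bound of full averaging. Thus $\cS$ counts the parameters that matter statistically. We always have $\cS\le2\cD$, and $\cD$ can be exponentially larger.

Let $T$ be the iteration bound of exact gradient descent and $b\ge1$ the local batch size, both defined in Section~\ref{sec:form}. Our main result is that linear speedup on smooth nonconvex objectives requires $\tilde\Omega(nT\cD/b^2)$ bits in the worst case. It assumes that $n$ and $T$ exceed a fixed polylogarithm, and that a fixed power of $nTb$ parameters does not carry most of the variance. Known coding tools give a protocol with $\tilde O(nT\cD)$ bits, at the expense of shared randomness and heavy local computation. So the bound is tight up to logarithms when $b$ is polylogarithmic, that is, when there are enough PEs to nearly keep pace with exact gradient descent. For convex objectives, $\tilde O(nT\cS)$ bits suffice.

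Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:form} sets up the model. Section~\ref{sec:alg} describes the two protocols against which the lower bound is measured. Section~\ref{sec:analysis} states the results and Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

\section{Related Work}\label{sec:related}

\textbf{Event-triggered communication - } Threshold rules for distributed learning are analyzed in~\cite{eventgrad,lag,george,sparq,zhai}. These papers give guarantees for particular algorithms. A limit on all triggering rules must also account for the information carried by timing and silence.

\textbf{Compression and side information - } Quantization~\cite{qsgd} and sparsification~\cite{sahu} shorten messages. Better dependence on the dimension is possible when the Hessian has small trace~\cite{core} or varies slowly~\cite{begunov}. A receiver can also use its own gradient as side information~\cite{davies,mayekar}, following Wyner and Ziv~\cite{wz}. Our nonconvex upper bound applies this idea through the Poisson representation of~\cite{lielgamal,lianantharam} and the incremental hashing of~\cite{br}. Our convex upper bound splits the model into shared and private parts, as in partial personalization~\cite{pillutla}.

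\textbf{Lower bounds - } Communication can be forced by differences between local objectives~\cite{tl,as} or by the need to pool noisy samples~\cite{zdjw,bgmnw}. The number of rounds in homogeneous convex optimization is characterized, up to logarithms, in~\cite{woodworth}. Our construction borrows three devices: chains of hidden directions~\cite{carmon}, oracles that reveal part of the gradient only rarely~\cite{arjevani}, and tubes inside which the flow runs against the surrounding flow~\cite{hpv}.

\textbf{Instability - } Data-rate theorems show that an unstable plant needs a minimum bit rate~\cite{nair,tatikonda}. Neural network training is observed to be sensitive to SGD noise~\cite{frankle}, and the reproducibility of convex optimization is studied in~\cite{ahn}. These results do not give a bit lower bound for parallel training. An optimizer is not bound to any given dynamics, and its replicas could try to steer toward a common trajectory without communicating.

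\textbf{Our Contribution - } We rule out such steering. Specifically:
\begin{itemize}
\item Under Assumption~\ref{as:large}, we prove a lower bound of $\tilde\Omega(nT\cD/b^2)$ bits for each noise profile. It holds for all randomized protocols on all networks.
\item We complement it with upper bounds on a ring: $\tilde O(nT\cD)$ bits in general and $\tilde O(nT\cS)$ bits for convex objectives.
\item We deduce a formula for the cost of a layered model, and an exponential gap between convex and nonconvex training under the same noise bounds.
\end{itemize}

The closest work is by Tyurin~\cite{tyurin}. For homogeneous nonconvex problems, he shows that speedup needs on the order of $dT$ coordinates to be sent from the server to a worker, up to logarithms. That result concerns zero-respecting methods with random sparsifiers, and it constrains only the total variance. It therefore does not say whether a given quiet layer costs anything. Our bound allows arbitrary encodings and respects a prescribed noise level on every parameter. To our knowledge, it is the first bit lower bound for parallel training that comes from keeping replicas together rather than from estimating gradients.

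\section{Problem Formulation}\label{sec:form}

The PEs want a point $x\in\R^d$ with $\|\nabla f(x)\|\le\varepsilon$. An \emph{instance} is an objective $f$ and an oracle $g$ as follows.

\begin{assumption}\label{as:inst}
The gradient of $f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. Each query at $x$ uses fresh independent randomness and returns a vector $g(x)$ with $\E g(x)=\nabla f(x)$ and $\mathrm{Var}\,g_j(x)\le\sigma_j^2$ for every $j$.
\end{assumption}

The numbers $L,\Delta,\varepsilon$ and $\sigma_j$ are known. Put
\[
T=\frac{L\Delta}{\varepsilon^2},\qquad b=\frac{\|\sigma\|^2}{n\varepsilon^2},\qquad \ell=\ln(3nTbd).
\]
We assume $T,b\ge1$ throughout, and the tilde notation hides powers of $\ell$. SGD on one PE takes $O(nTb)$ iterations, so linear speedup means about $Tb$ iterations.

A \emph{protocol} runs for $K$ iterations. In each iteration every PE makes one query. Between iterations the PEs may exchange any finite number of messages, which are nonempty bit strings with one sender and one receiver. The \emph{inbox} of a PE lists the messages it has received, in order, with their senders and iteration numbers. Each action of a PE is a measurable function, defined for all inputs, of its inbox, its earlier oracle answers and a random seed shared by all PEs. The last action of PE~1 is to output a point $x_{\rm out}$.

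A protocol \emph{succeeds with $B$ bits} if, on every instance, with probability at least $2/3$ it sends at most $B$ bits in total and $\|\nabla f(x_{\rm out})\|\le\varepsilon$. The model includes finite-precision versions of local SGD, of event triggers with arbitrary adaptive thresholds, and of Top-K sparsification with or without error feedback. A PE may draw conclusions from the absence of a message. Latency and local computation are not charged.

\section{Proposed Algorithms}\label{sec:alg}

Both protocols run on a ring, start from $0$, and work in rounds of $\tau=\lceil1000b\rceil$ iterations. We call the first $k$ parameters the \emph{head} and the rest the \emph{tail}. To \emph{average the heads}, each PE rounds its head entries, without bias, to multiples of $\varepsilon/\sqrt{1000k}$. The integer partial sums travel around the ring in a prefix code of logarithmic length, and the total then travels around once more.

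Algorithm~\ref{alg:convex} is meant for convex objectives. It never communicates the tail, so the replicas differ there.

\begin{algorithm}[h]
\caption{: Private tails ($k=\cS$, $\mu=L/(200T)$, $\gamma=1/(4L)$)}\label{alg:convex}
\begin{algorithmic}
\For{$q=0,\dots,R-1$}
\State PE $i$ averages $\tau$ queries at its replica $x_i$ and adds $\mu x_i$, obtaining $v_i$
\State Replace the head of every $v_i$ by the average of the heads
\State PE $i$ sets $x_i\gets x_i-\gamma v_i$
\EndFor
\State Output PE 1's query point of round $q$, with $\Pr(q)\propto(1-\gamma\mu)^{-q}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sync} keeps all replicas identical. Tail parameter $j$ gets its own tolerance $\delta_j$, given by
\begin{equation}\label{eq:delta}
\delta_j^2=\frac{\varepsilon^2}{1000}\cdot\frac{\sigma_j}{\sum_{i>k}\sigma_i}.
\end{equation}
Parameters with $\sigma_j=0$ are known exactly to every PE and are left out. The PEs agree on a random perturbation of the tail of PE~1. This is cheap because each of them already holds a good approximation of that tail.

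\begin{algorithm}[h]
\caption{: Synchronized tails ($k=\min\{2\cD,d\}$)}\label{alg:sync}
\begin{algorithmic}
\For{$q=0,\dots,R-1$}
\State PE $i$ averages $\tau$ queries at the common point $x$, obtaining $v_i$
\State Let the head of $U$ be the average of the heads
\State Draw the tail of $U$ from $\mathcal N(\text{tail of }v_1,\mathrm{diag}(\delta_j^2))$ and share it by Lemma~\ref{lem:share}
\State Every PE sets $x\gets x-U/L$
\EndFor
\State Output the query point of a uniformly random round
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

The lower bound needs the problem to be large in the following sense. Here $c_0$ is a sufficiently large absolute constant.

\begin{assumption}\label{as:large}
We have $n\ge\ell^{c_0}$ and $T\ge\ell^{c_0}$. With $k_0=\lceil(nTb)^{c_0}\rceil$, we have $\sum_{j>k_0}\sigma_j^2\ge\|\sigma\|^2/2$.
\end{assumption}

\begin{theorem}\label{thm:lower}
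Under Assumption~\ref{as:large}, every protocol that runs for at most $\ell^2Tb$ iterations and succeeds with $B$ bits has
\[
B\ \ge\ \frac{nT\cD}{b^2\,\ell^{130}}.
\]
This holds even if every PE can send to every other PE.
\end{theorem}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:sync} with $R=\lceil200T\rceil$ runs for $O(Tb)$ iterations and succeeds with $O(nT\cD\log(2nT\cD))$ bits.
\end{theorem}

\begin{theorem}\label{thm:convex}
On instances with convex $f$, Algorithm~\ref{alg:convex} with a suitable $R=O(T\log(2T))$ runs for $O(Tb\log(2T))$ iterations and succeeds with $O(nT\cS\log^2(2nT\cS))$ bits.
\end{theorem}

All three are proved in the appendix. The upper bounds do not need Assumption~\ref{as:large}. We have not tried to optimize the exponent of $\ell$.

The idea of Theorem~\ref{thm:lower} is as follows. The objective is a chain of $\tilde\Omega(T)$ funnels, each randomly embedded in a block of quiet parameters. At the mouth of a funnel, the noise gives each PE a slightly different position. The funnel doubles these differences $O(\ell)$ times. At the bottom lies a door whose key depends on the position and is stored in very noisy parameters. The door opens only after many PEs have sampled at nearly the same position. The main difficulty is to prevent PEs from walking to a common position on their own. We design the oracle so that each PE is confined to its own face of a simplex, and we show that, apart from rare accidents, leaving that face takes $\tilde\Omega(\cD/b^2)$ received bits per funnel on average.

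EventGraD triggers one tensor at a time, so it is natural to restate the results in terms of layers.

\begin{corollary}\label{cor:layers}
Suppose that the model has $O(1)$ layers. Let layer $I$ have $d_I$ parameters of equal noise level and carry a share $p_I$ of $\|\sigma\|^2$. Under Assumption~\ref{as:large}, and for $b\le\ell^{O(1)}$, the least number of bits with which a protocol succeeds in $\ell^2Tb$ iterations is
\[
\tilde\Theta\Big(nT\sum_I d_I\min\{1,np_I\}\Big).
\]
\end{corollary}
\begin{proof}
Let $P$ be the number of layers and $\Sigma$ the displayed sum. If $\cD<d_I/2$, then at least half of layer $I$ has index above $\cD$, and~\eqref{eq:sizes} gives $\cD\ge nd_Ip_I/4$. Hence $\cD\ge\Sigma/(4P)$. The layers with $np_I\ge1$ have at most $\Sigma$ parameters. The other noise levels sum to $\|\sigma\|\sum_{np_I<1}\sqrt{d_Ip_I}\le\|\sigma\|\sqrt{P\Sigma/n}$. Hence $\cD\le\lceil P\Sigma\rceil$. Now apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
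\end{proof}

A layer with $np_I\ll1$ gains almost nothing from averaging. It still costs a fraction $np_I$ of its size per PE and per round, up to logarithms.

\begin{corollary}\label{cor:gap}
Fix $\alpha\in(0,1)$. For all large $d$ there are polylogarithmic $n=T$ and a two-layer noise profile with $b=1$ for which the following holds. Within $\ell^2T$ iterations, $(\log d)^{O(1)}$ bits suffice for convex objectives, while $\tilde\Theta(d^{1-\alpha})$ bits are necessary and sufficient for general smooth objectives.
\end{corollary}
\begin{proof}
Take $n=T=\lceil(2\ln d)^{c_0}\rceil$ and choose $\varepsilon$ so that $b=1$. Give the first layer $2k_0$ parameters and variance share $1-d^{-\alpha}$, and let the second layer hold the rest. For large $d$, Assumption~\ref{as:large} holds and $\cS\le2k_0$. Apply Theorem~\ref{thm:convex} and Corollary~\ref{cor:layers}.
\end{proof}

In this example a single sample gives the gradient of the large layer with mean squared error at most $nd^{-\alpha}\varepsilon^2$, far below $\varepsilon^2$. That layer nevertheless determines the cost.

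\section{Conclusion}\label{sec:conc}

Parallel nonconvex training has a worst-case communication cost that gradient estimation does not explain. Under Assumption~\ref{as:large} and for polylogarithmic $b$, we determined it up to logarithms for every noise profile, and no triggering rule can avoid it.

Several questions remain. For large $b$ our bounds differ by a factor $b^2$. The hard oracle has bounded variance but relies on rare large corrections, and we do not know whether Gaussian noise is equally hard. The constants make the lower bound a statement about scaling rather than about present model sizes. Finally, Algorithm~\ref{alg:sync} may need exponential local computation.

\section{Appendix}

We first prove two general lemmas, then build and analyze the hard instance, and finally prove the theorems. The letters $c,C$ denote positive absolute constants that do not depend on $c_0$ and may change between occurrences.

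\begin{lemma}\label{lem:SD}
$\cS\le2\cD$.
\end{lemma}
\begin{proof}
For $j>2\cD$ we have $\sigma_j\le\cD^{-1}\sum_{i>\cD}\sigma_i$. Hence $\sum_{j>2\cD}\sigma_j^2\le\cD^{-1}(\sum_{i>\cD}\sigma_i)^2\le\|\sigma\|^2/n$.
\end{proof}

\begin{lemma}\label{lem:share}
Let PE $i$ hold a vector $v_i$, and put $w_i=((v_{1,j}-v_{i,j})/\delta_j)_j$. For every integer $h\ge1$, PE 1 can draw $U\sim\mathcal N(v_1,\mathrm{diag}(\delta_j^2))$ and pass it along the ring with failure probability at most $n2^{1-h}$. In the absence of failure, the number of bits is bounded by a variable of mean $O(\sum_i(h+\|w_i\|^2))$.
\end{lemma}
\begin{proof}
We follow~\cite{br,lielgamal,lianantharam}. Let $p_i$ be the density of $\mathcal N(v_i,\mathrm{diag}(\delta_j^2))$. The seed provides a Poisson process of pairs $(u,t)$, $t>0$, with Lebesgue intensity. Each pair has an independent infinite string of fair bits, its tag. PE $i$ ranks the pairs by increasing $t/p_i(u)$.

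Let $(U,t)$ be the first pair of PE~1. Then $U\sim p_1$, and $t/p_1(U)$ is an independent standard exponential. Given this pair, the others form a Poisson process of at most Lebesgue intensity. So the expected number that PE $i$ ranks ahead of it is at most $t/p_i(U)$. Given $U$, its expected rank at PE $i$ is therefore at most $1+p_1(U)/p_i(U)$. Since $\ln(p_1/p_i)(U)\sim\mathcal N(\|w_i\|^2/2,\|w_i\|^2)$, the expected logarithm of the rank is $O(1+\|w_i\|^2)$.

For $j=0,1,\dots$, PE $i-1$ extends the transmitted prefix of the tag to $h+2j$ bits. PE $i$ accepts if one of its first $2^j$ pairs matches, and replies with one bit. This ends once $2^j$ reaches the rank. A wrong pair matches with probability at most $\sum_j2^{j}2^{-h-2j}=2^{1-h}$.
\end{proof}

\subsection{Parameters of the hard instance}

Let Assumption~\ref{as:large} hold. It forces $d>2^{c_0}$, so $\ell$ exceeds any given absolute constant. It also gives $\cS>k_0$, and hence $\cD>k_0/2$.

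The inequality defining $\cD$ fails at $k=\cD-1$, and $\sum_{j\le d}1/j\le\ell$. Together with Assumption~\ref{as:large}, this yields indices $j_1\ge\cD$ and $j_2>k_0$ with
\[
nj_1^2\sigma_{j_1}^2\ge(\cD-1)\|\sigma\|^2/\ell^2,\qquad j_2\sigma_{j_2}^2\ge\|\sigma\|^2/(2\ell).
\]
We use three disjoint blocks of parameters:
\begin{itemize}
\item the \emph{quiet} block $\{j\le j_1:j\equiv1\bmod3\}$, of size $N$;
\item the \emph{loud} block $\{j\le j_2:j\equiv2\bmod3\}$, of size $N'$;
\item the \emph{auxiliary} block $\{j\le j_2:j\equiv0\bmod3\}$.
\end{itemize}
The objective does not depend on unused parameters, and the oracle returns $0$ there. By adding idle iterations we may take $K=\lfloor\ell^2Tb\rfloor$. The output counts as a query in iteration $K+1$. Set
\begin{gather*}
Z=n(K+1),\quad A=100Z^2,\quad J=\lfloor T/\ell^8\rfloor,\quad M=nb/\ell^8,\quad \bar b=\ell^{29}b,\\
\eta^2=\frac{\cD}{\ell^{40}N},\quad \kappa=\frac{\eta}{\ell^2\bar b},\quad m=\Big\lceil\log_2\frac{Z}{\kappa\eta}\Big\rceil,\quad \lambda_k=2^k\eta,\quad \nu=(Zd)^{-10}.
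\end{gather*}
There are at most $Z$ queries, and $Z\le(nTb)^2$. For large $c_0$, the auxiliary block has at least $Z^{12}$ parameters, and
\begin{equation}\label{eq:facts}
\begin{gathered}
\kappa^2N=\frac{\cD}{\ell^{102}b^2}\ge Z^{10},\qquad N'\ge Z^{10},\\
\kappa\le\eta\le2\ell^{-20},\qquad m\le C\ell,\qquad Z\le\kappa\lambda_m\le2Z.
\end{gathered}
\end{equation}

We will construct $F$ with $C\ell$-Lipschitz gradient and $F(0)-\inf F\le C\ell J$, and put
\[
f(x)=\frac{\ell^6\varepsilon^2}{L}\,F\Big(\frac{Lx}{\ell^4\varepsilon}\Big).
\]
Then $f$ meets Assumption~\ref{as:inst}, and $\nabla f=\ell^2\varepsilon\nabla F$ at corresponding points. An oracle for $F$ may have variance $\sigma_j^2/(\ell^4\varepsilon^2)=nb\sigma_j^2/(\ell^4\|\sigma\|^2)$ in entry $j$. By the choice of $j_1$ and $j_2$, this allowance is at least
\begin{equation}\label{eq:budget}
c\ell^5\bar b\eta^2/N\ \ \text{(quiet block)},\qquad c\ell^3M/N'\ \ \text{(other two blocks)}.
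\end{equation}
Both quantities exceed $d^{-2}$. From now on we work with $F$.

\subsection{The funnels}

Let $Y$ be the probability simplex in $\R^A$ and $Y^\circ=Y\cap\nu\mathbb Z^A$, so that $|Y^\circ|\le e^{CA\ell}$. For each stage $t=1,\dots,J$, draw the following objects, all independently:
\begin{itemize}
\item for $0\le k\le m$, a field $\psi^t_k:\R^A\to\R^N$ whose entries are independent centered Gaussian processes with covariance $N^{-1}e^{-\lambda_k^2\|y-y'\|^2/2}$;
\item a field $\zeta^t:\R^A\to\R^{N'}$ of the same kind, with covariance $N'^{-1}e^{-Z^2\|y-y'\|^2/2}$;
\item a uniformly random unit vector $e_t$ in dimension $Z^{10}$.
\end{itemize}
The fields are almost surely smooth. We view $\psi^t_k$ and $\zeta^t$ as vectors of $\R^{N+N'}$ supported on the quiet and loud blocks respectively. We drop $t$ when it is fixed.

\begin{lemma}\label{lem:regular}
With probability at least $0.98$, the following hold for every $t$.
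\begin{enumerate}
\item[(R1)] Among the vectors $\lambda_k^{-p}\partial_v^p\psi_k(y)$ with $0\le k\le m$, $p\in\{0,1,2\}$, $y\in Y$ and $\|v\|\le1$, every inner product is within $\kappa$ of its mean. The same holds for the vectors $Z^{-p}\partial_v^p\zeta(y)$ with tolerance $1/100$.
\item[(R2)] If $y,y'\in Y^\circ$ and $\lambda_k\|y-y'\|\le4\eta$, then at most $CA\ell$ entries of $\psi_k(y)-\psi_k(y')$ exceed $\ell\eta/\sqrt N$ in absolute value.
\end{enumerate}
\end{lemma}
\begin{proof}
The quiet vectors in (R1) are images of bounded deterministic feature vectors in a Hilbert space, under an operator $\Gamma$ with $N$ independent standard Gaussian rows scaled by $N^{-1/2}$. For a bounded set $\mathcal K$, the matrix deviation inequality~\cite[Theorem 9.1.1]{vershynin} states that
\[
\E\sup_{u\in\mathcal K}\big|\|\Gamma u\|-\|u\|\big|\le CN^{-1/2}\,\E\sup_{u\in\mathcal K}|\langle\mathbf g,u\rangle|,
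\]
where $\mathbf g$ is standard Gaussian. It extends to our setting through finite subsets. Let $\mathcal K$ consist of the sums and differences of two feature vectors. For $\delta\le1$ it is covered by $(C\lambda_m/\delta)^{CA}(m+1)^2$ balls of radius $\delta$. Dudley's entropy bound makes the last expectation at most $C\sqrt{A\ell}$. By Markov's inequality and polarization, with probability $0.995$ all errors in all stages are at most $CJ\sqrt{A\ell/N}\le\kappa$. The same argument applies to $\zeta$.

In (R2), each entry exceeds the threshold independently with probability at most $2e^{-\ell^2/32}\le1/(eN)$. So at least $h$ entries do so with probability at most $e^{-h}$. Take $h=CA\ell$ and a union bound over $t,k,y,y'$.
\end{proof}

We call the draw \emph{regular} if (R1) and (R2) hold, and we define the instance only for regular draws. The means needed below are as follows. For unit $v$, the squared norms in (R1) have means $1,1,3$ for $p=0,1,2$. Different levels $k$ are uncorrelated, and so are $\psi_k(y)$ and $\partial_v\psi_k(y)$.

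Let $\omega(a)=10a^3-15a^4+6a^5$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. It is $C^2$ and nondecreasing, with $\min\{\omega,1-\omega\}\le\omega'$ and $\omega'^2\le C\omega$. For a \emph{depth} $s\in\R$, define
\[
\Psi(s,y)=\begin{cases}
\omega(s+2)\psi_0(y),& s\le0,\\
\cos\!\big(\tfrac\pi2\omega(s-k)\big)\psi_k(y)+\sin\!\big(\tfrac\pi2\omega(s-k)\big)\psi_{k+1}(y),& s\in[k,k+1],\\
\psi_m(y)+\omega(s-m)\zeta(y),& s\ge m,
\end{cases}
\]
where $0\le k<m$ in the middle line. For $z\in\R^{N+N'}$, put
\begin{equation}\label{eq:Q}
Q(s,z)=\min_{y\in Y}\Big\{\|z-\Psi(s,y)\|^2+(1-\omega(s+1))\eta^2\|y\|^2\Big\},
\end{equation}
and $\chi=1-\omega(2Q/r^2-1)$, where $r\le1/100$ is a small absolute constant. Thus $\chi$ is a smoothed indicator of a tube around the funnel. Write $\lambda=\lambda_k$, where $k$ is $\lfloor s\rfloor$ truncated to $[0,m]$.

\begin{lemma}\label{lem:tube}
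Where $Q<2r^2$, the minimizer $y^*$ in~\eqref{eq:Q} is unique, $\|z\|\le2$, and $\nabla_zQ=2(z-\Psi(s,y^*))$. The gradient of $\chi$ is bounded by $C$ and is $C$-Lipschitz everywhere, and
\begin{equation}\label{eq:gate}
\min\{\chi,1-\chi\}+|\partial_s\chi|\le C\|\nabla_z\chi\|.
\end{equation}
\end{lemma}
\begin{proof}
In this paragraph and the next, constants do not depend on $r$. By (R1) and~\eqref{eq:facts}, $\|\Psi\|\le3/2$, and the first two derivatives of $\Psi$ in the variables $(s,\lambda y)$ are bounded by $C$. For $s\ge-1$ and unit $v$, (R1) also gives
\[
\|\partial_v\Psi\|\ge\lambda/2,\qquad \|\Psi(s,y)-\Psi(s,y')\|^2\ge2\big(1-e^{-\lambda^2\|y-y'\|^2/2}\big)-C\kappa .
\]
So the Hessian in $y$ of the expression in~\eqref{eq:Q} is at least
\begin{equation}\label{eq:hess}
\lambda^2\big(1/2-C\|z-\Psi(s,y)\|\big)
\end{equation}
times the identity. For $s\le-1$ the same bound follows from the penalty term, since then $\lambda=\eta$.

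Any two points $y,y'$ at which the expression is below $3r^2$ satisfy $\lambda\|y-y'\|\le Cr$. This follows from the distance bound if $s\ge-1$, and from $\lambda=\eta\le r$ otherwise. Hence, near a point with $Q<2r^2$, the minimum can be restricted to the intersection of $Y$ with a fixed ball of radius $Cr/\lambda$. On this convex set~\eqref{eq:hess} is at least $\lambda^2/4$ for small $r$. By strong convexity, $y^*$ is unique and $\lambda y^*$ is locally $C$-Lipschitz in $(s,z)$, with $\lambda$ frozen at the base point. The envelope theorem gives the formula for $\nabla_zQ$, and shows that $\nabla Q$ is bounded and locally $C$-Lipschitz.

Since $\chi=0$ where $Q\ge r^2$, the bounds on $\nabla\chi$ follow. Where $0<\chi<1$ we have $Q>r^2/2$, so $\|z-\Psi(s,y^*)\|\ge r/2$ and $\|\nabla_z\chi\|\ge c\,\omega'(2Q/r^2-1)$. Both terms on the left of~\eqref{eq:gate} are at most $C\omega'(2Q/r^2-1)$. Elsewhere both vanish.
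\end{proof}

\subsection{The objective}

The variables are $x=(s,z,u_1,\dots,u_J)$. The depth $s$ and the vectors $u_t\in\R^{Z^{10}}$ lie in the auxiliary block. Define $a_0=5$ and
\begin{align*}
a_t&=\langle e_t,u_t\rangle\,(1-\omega(\|u_t\|-6)),\\
w_t&=\omega(a_{t-1}-3)\Big(1-\omega\Big(\sum_{j\ge t}\omega(a_j-2)\Big)\Big),\\
V_0&=\sqrt{1+(s+3)^2}+\mu_0\sqrt{1+\|z\|^2},\\
V_t&=\sqrt{1+(s-m-3)^2}-(m+7)-\omega(s-m-1)(2+\arctan a_t)
\end{align*}
for $1\le t\le J$. With $\chi_t$ the tube function of stage $t$, let
\[
F=V_0-\sum_{t=1}^Jw_t\chi_t(V_0-V_t)+\sum_{t=1}^J\Big[W'\!\int_0^{\|u_t\|}\!\!\omega(\rho-5)\,d\rho-W\omega\Big(\frac{a_t-1}4\Big)\Big].
\]
Here $\mu_0\ell$ is a small absolute constant, while $W/\ell$ and $W'/W$ are large absolute constants. Outside the tube the potential $V_0$ leads back to the mouth of the funnel. Inside it, $V_t$ leads to the bottom and then increases $a_t$.

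If $w_{t'}>0$, then $a_{t'-1}>3$, which makes $w_t=0$ for all $t<t'$. So at most one $w_t$ is positive. If $w_t>0$, we say that $x$ is \emph{in stage $t$}. It is \emph{inside} if also $\chi_t>0$, and it \emph{opens door $t$} if in addition $s>m+1$.

\begin{lemma}\label{lem:F}
The gradient of $F$ is $C\ell$-Lipschitz and $F(0)-\inf F\le C\ell J$. If $a_J\le1$, then $\|\nabla F\|\ge c/\ell$.
\end{lemma}
\begin{proof}
The gap $G=V_0-V_t$ is at least $1$, has bounded first and second derivatives, and is at most $C\ell$ where $\chi_t>0$. The inequality $\omega'^2\le C\omega$ bounds the gradient of the inner sum in $w_t$ whenever that sum is below $1$. Hence $w_t$ has bounded gradient and Hessian in $(a_j)$. Each $a_j$ has bounded gradient and Hessian and depends only on $u_j$. The terms of the first sum in $F$ are nonnegative and are positive on disjoint sets, and those of the second depend on disjoint variables. This proves the smoothness bound. Also $F(0)\le5$ and $F\ge-C\ell-WJ$.

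Let $a_J\le1$. If some $\|u_t\|\ge6$, the term with $W'$ makes $\|\nabla_{u_t}F\|\ge1$. Otherwise $\nabla_{u_t}F$ is $(\partial F/\partial a_t)e_t$ plus a nonnegative multiple of $u_t$, and that multiple vanishes unless $\|u_t\|>5$. Therefore
\begin{equation}\label{eq:angle}
a_t\le4\ \text{ and }\ \partial F/\partial a_t\le0\quad\Longrightarrow\quad\|\nabla_{u_t}F\|\ge\tfrac35|\partial F/\partial a_t|.
\end{equation}
If some $a_t\in[2,4]$, the term with $W$ gives $\partial F/\partial a_t\le-1$, and we are done. Otherwise let $t-1$ be the last index with $a_{t-1}>4$. Then $t\le J$, $a_t\in(-6,2)$, and $w_t=1$ near $x$. Writing $\chi=\chi_t$,
\begin{gather*}
\nabla_zF=\frac{(1-\chi)\mu_0z}{\sqrt{1+\|z\|^2}}-G\nabla_z\chi,\qquad \frac{\partial F}{\partial a_t}\le-\frac{\chi\,\omega(s-m-1)}{37},\\
\partial_sF=(1-\chi)\partial_sV_0+\chi\partial_sV_t-G\partial_s\chi.
\end{gather*}
If $\|\nabla_z\chi\|\ge2\mu_0$, then $\|\nabla_zF\|\ge\mu_0$. Otherwise~\eqref{eq:gate} shows that $G|\partial_s\chi|\le1/10$ and that $\chi$ is within $C\mu_0$ of $0$ or $1$. Four cases remain.
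\begin{itemize}
\item If $\chi$ is near $1$ and $s\le m+2$, then $\partial_sV_t\le-1/\sqrt2$, so $\partial_sF\le-1/2$.
\item If $\chi$ is near $1$ and $s>m+2$, then~\eqref{eq:angle} applies with $\partial F/\partial a_t\le-c$.
\item If $\chi$ is near $0$ and $|s+3|\ge1$, then $|\partial_sV_0|\ge1/\sqrt2$, so $|\partial_sF|\ge1/2$.
\item If $\chi$ is near $0$ and $|s+3|<1$, then $Q=\|z\|^2+\eta^2/A$ and $\|z\|\ge r/2$. Both terms of $\nabla_zF$ are nonnegative multiples of $z$, so $\|\nabla_zF\|\ge c\mu_0$.\qedhere
\end{itemize}
\end{proof}

\subsection{The oracle}

The gradient has the form
\begin{equation}\label{eq:grad}
\partial_sF=\xi_0,\quad \nabla_{u_j}F=\xi_je_j+\xi_j'\frac{u_j}{\|u_j\|},\quad \nabla_zF=\frac{\xi'z}{\sqrt{1+\|z\|^2}}-\xi\Psi^t(s,y^*),
\end{equation}
with $0/\|0\|=0$ and all scalars bounded by $C\ell$. Here $\xi=0$ unless $x$ is inside some stage $t$. Also $\xi_j=0$ for $j\ge1$ unless $a_j>1$ or $x$ opens door $j$.

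For each query the oracle independently draws an \emph{atom} uniformly from $\{1,\dots,A\}$, a standard Gaussian $\mathbf g\in\R^{N'}$, and bits $\beta_0,\beta_1$ with means $1/(100Z)$ and $1/\bar b$. If $x$ is inside, let $y^\circ$ be a nearest point of $Y^\circ$ to $y^*$. Then $\lambda_m\|y^\circ-y^*\|\le\lambda_mA\nu\le\kappa$. Define a \emph{substitute} $\hat y\in Y^\circ$ as follows.
\begin{itemize}
\item If $s<0$, then $\hat y$ is the vertex of $Y$ indexed by the atom.
\item If $s\ge0$, consider the entries of $y^\circ$ that are at most $\ell\kappa/\lambda$. If their sum is at most $\eta/(2\lambda)$, set them to zero and add that sum to a largest entry. Otherwise let $\hat y=y^\circ$.
\end{itemize}
Since $\eta/(2\lambda)\le1/2$, a largest entry is never set to zero. In all cases $\lambda\|\hat y-y^\circ\|\le2\eta$.

At most two levels $k$ appear in $\Psi(s,\cdot)$, and both have $\lambda_k\le2\lambda$. For these put $h_k=\psi_k(y^\circ)-\psi_k(\hat y)$. Obtain $[h_k]$ from $h_k$ by zeroing the entries of absolute value at most $\ell\eta/\sqrt N$ and rounding the others to multiples of $\nu$. Set
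\[
\hat\psi_k=\psi_k(\hat y)+[h_k]+\bar b\beta_1(h_k-[h_k]),\qquad \hat\zeta=\zeta(y^\circ)+\sqrt{M/N'}\,\mathbf g .
\]
Let $\hat g$ be~\eqref{eq:grad} with every scalar rounded toward zero to a multiple of $\nu$, and with $\hat\psi_k,\hat\zeta$ in place of $\psi_k(y^*),\zeta(y^*)$. The oracle returns
\[
\hat g+100Z\beta_0(\nabla F(x)-\E\hat g).
\]

\begin{lemma}\label{lem:oracle}
This oracle is unbiased and meets the allowances~\eqref{eq:budget}.
\end{lemma}
\begin{proof}
Unbiasedness is immediate. We have $\hat\psi_k-\psi_k(y^\circ)=(\bar b\beta_1-1)(h_k-[h_k])$, and every entry of $h_k-[h_k]$ is at most $\ell\eta/\sqrt N$ in absolute value. So an entry of $\hat g$ has variance at most $C\ell^4\bar b\eta^2/N$ in the quiet block, at most $C\ell^2M/N'$ in the loud block, and $0$ in the auxiliary block. The vectors $\E\hat g$ and $\nabla F$ differ only through rounding, by at most $C\nu(J+\ell\lambda_mA)$. Hence the term with $\beta_0$ adds variance below $d^{-2}/2$.
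\end{proof}

The \emph{record} of a query consists of its stage, flags saying whether it is inside and whether $s>m$, the rounded scalars, $y^\circ$, $\hat y$, $\beta_1$ and the vectors $[h_k]$. By (R2), records range over a fixed set of size $e^{CA\ell^2}$. So there are at most $e^{Z^4}$ possible lists of records for a whole run. We say that a query \emph{reveals} the following vectors:
\begin{itemize}
\item $e_j$, if the rounded $\xi_j$ is nonzero;
\item all $\psi^t_k(\hat y)$, if it is inside stage $t$, and then also all $\psi_k^t(y^\circ)$ if $\beta_1=1$;
\item the \emph{noisy copy} $\hat\zeta$ of $\zeta^t(y^\circ)$, if it is inside stage $t$ and $s>m$.
\end{itemize}
When $\beta_0=0$, the answer is a fixed function of the query, its record and the vectors it reveals.

This lets us remove adaptivity by a union bound. A \emph{global replay} fixes an arbitrary list of records and runs the protocol on the answers computed from that list. A \emph{local replay} of PE $i$ fixes an arbitrary inbox and list of records for PE $i$, and runs only that PE. The fixed data need not be consistent with the instance. In a replay, the points at which the fields are revealed are deterministic. If all $\beta_0$ vanish, the true run is one of the global replays, and the view of each PE is one of its local replays.

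\subsection{What the PEs can learn}

Write $z=(z_{\rm q},z_{\rm l})$ for the quiet and loud parts of a query.

\begin{lemma}\label{lem:global}
With probability at least $0.99$, the following hold for every global replay, every query and every $t$.
\begin{enumerate}
\item[(a)] If $e_t$ was not revealed in an earlier iteration, then $a_t\le1$.
\item[(b)] Let $y_1,y_2,\dots$ be the locations of the noisy copies of $\zeta^t$ revealed in earlier iterations. For every $y\in Y^\circ$,
\[
\langle z_{\rm l},\zeta^t(y)\rangle\le\Big(2\sqrt{\vartheta(y)}+\frac1{10}\Big)\|z_{\rm l}\|,\qquad \vartheta(y)=\frac1M\sum_qe^{-Z^2\|y-y_q\|^2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a replay, a query, $t$ and $y$. In (a), the query is independent of $e_t$, and $a_t>1$ requires $\langle e_t,u_t/\|u_t\|\rangle>1/7$. This has probability at most $e^{-Z^{10}/98}$.

In (b), split $\zeta^t(y)$ into its conditional mean given the earlier noisy copies and a remainder. For one entry, the copies have covariance matrix at least $M/N'$ times the identity. Their covariances with the target are $N'^{-1}e^{-Z^2\|y-y_q\|^2/2}$. So the conditional mean has independent centered Gaussian entries of variance at most $\vartheta(y)/N'$. Its norm exceeds $2\sqrt{\vartheta(y)}$ with probability at most $e^{-cN'}$. The remainder is independent of the query and has independent centered Gaussian entries of variance at most $1/N'$. Its inner product with $z_{\rm l}$ exceeds $\|z_{\rm l}\|/10$ with probability at most $e^{-cN'}$.

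A union bound over at most $e^{Z^4}ZJ|Y^\circ|$ choices finishes the proof, by~\eqref{eq:facts}.
\end{proof}

For a query of PE $i$ and a stage $t$, let $I$ be the union of the supports of the points at which $\psi^t$ has previously been revealed \emph{to PE $i$}. Let $Y_I$ be the face of $Y$ supported on $I$. For $I\ne\emptyset$, let $\bar y$ be the orthogonal projection of $y\in Y$ onto the affine hull of $Y_I$. This projection spreads the mass outside $I$ evenly over $I$, so $\bar y\in Y_I$. The \emph{unseen vectors} are
\begin{align*}
&\psi^t_k(y)-e^{-\lambda_k^2\|y-\bar y\|^2/2}\psi^t_k(\bar y), && y\in Y,\\
&\lambda_k^{-1}\partial_v\psi^t_k(y), && y\in Y_I,\ \|v\|=1,\ v\perp Y_I-Y_I,
\end{align*}
for $0\le k\le m$. If $I=\emptyset$, they are all the vectors $\psi_k^t(y)$, $y\in Y$. For $y'\in Y_I$ we have $\|y-y'\|^2=\|y-\bar y\|^2+\|\bar y-y'\|^2$. A direct covariance computation then shows that the unseen vectors are jointly independent of the fields restricted to $Y_I$. Call the query a \emph{surprise for $t$} if $|\langle z_{\rm q},p\rangle|>\kappa\|z_{\rm q}\|$ for some unseen vector $p$.

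\begin{lemma}\label{lem:local}
With probability at least $0.99$, in every local replay whose inbox has $B_i$ bits, the number of stages for which the PE has a surprise is at most $C(B_i\ell+Z^4)/(\kappa^2N)$.
\end{lemma}
\begin{proof}
The inner products of a fixed unit vector with the unseen vectors form a centered Gaussian process of variance at most $1/N$. By Dudley's bound, as in Lemma~\ref{lem:regular}, its expected supremum is at most $C\sqrt{A\ell/N}\le\kappa/2$. By Gaussian concentration, its absolute value exceeds $\kappa$ somewhere with probability at most $\pi_0=2e^{-\kappa^2N/8}$.

Fix a local replay, query numbers $q_1\le\dots\le q_h$ and distinct stages $t_1,\dots,t_h$. Let $I$ be the set belonging to $(q_h,t_h)$. Condition on the seed, all $e_t$, $\zeta^t$ and $\mathbf g$, the fields $\psi^t$ with $t\ne t_h$, and $\psi^{t_h}$ restricted to $Y_I$. This determines the queries up to $q_h$. For $j<h$, it also determines whether $q_j$ is a surprise for $t_j$. The unseen vectors of $(q_h,t_h)$ are independent of the conditioning. By induction, all $h$ pairs are surprises with probability at most $\pi_0^h$. Summing over at most $(ZJ)^h$ choices, the replay has surprises for $h$ different stages with probability at most $e^{-h\kappa^2N/10}$.

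An inbox is specified by labeling each bit with its value, sender, iteration and whether it starts a message. So each PE has at most $e^{CB_i\ell+Z^4}$ local replays with $B_i$ bits. Take $h=\lceil C'(B_i\ell+Z^4)/(\kappa^2N)\rceil$ with $C'$ large. The failure probability for a given PE and a given $B_i$ is then at most $e^{-B_i-Z^4}$. Sum over $B_i\ge0$ and over the PEs.
\end{proof}

The next lemma is the confinement property.

\begin{lemma}\label{lem:confine}
Let the draw be regular. If a query is inside stage $t$, has $s\ge0$ and is not a surprise for $t$, then $I\ne\emptyset$ and $\mathrm{dist}(y^\circ,Y_I)\le\ell\kappa/\lambda$.
\end{lemma}
\begin{proof}
Write the quiet part of $\Psi(s,\cdot)$ as $\Psi_{\rm q}=\sum_kc_k\psi_k$. It has at most two terms, $\sum_kc_k^2=1$, and $\lambda\le\lambda_k\le2\lambda$ for both. Since $\|z-\Psi(s,y^*)\|\le r$, (R1) gives $\langle z_{\rm q},\Psi_{\rm q}(y^*)\rangle\ge1-2r$. If $I$ were empty, this inner product would be at most $C\kappa$. So $I\ne\emptyset$.

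Let $\bar y$ be the projection of $y^*$, and $\rho=\|y^*-\bar y\|$. We may assume $\rho>0$. The unseen vectors of the first kind and (R1) give
\[
1-2r\le\Big\langle z_{\rm q},\sum_kc_ke^{-\lambda_k^2\rho^2/2}\psi_k(\bar y)\Big\rangle+C\kappa\le(1+2r)e^{-\lambda^2\rho^2/2}+C\kappa .
\]
Hence $\lambda\rho\le4\sqrt r$. On the segment from $\bar y$ to $y^*$ we thus have $\|z-\Psi\|\le C\sqrt r$, with $C$ independent of $r$. By~\eqref{eq:hess}, for small $r$ the function $\phi(y)=\|z-\Psi(s,y)\|^2$ is $\lambda^2/4$-strongly convex on this segment.

Let $v=(y^*-\bar y)/\rho$. The derivative $\partial_v\phi(\bar y)=-2\langle z-\Psi,\partial_v\Psi\rangle$ has three parts. First, $|\langle z_{\rm q},\partial_v\Psi_{\rm q}\rangle|\le C\kappa\lambda$, by the unseen vectors of the second kind. Second, $|\langle\Psi_{\rm q},\partial_v\Psi_{\rm q}\rangle|\le C\kappa\lambda$, by (R1). Third, the loud part appears only when $\lambda=\lambda_m$, and is at most $CZ\le C\kappa\lambda_m$. As $y^*$ minimizes $\phi$,
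\[
0\ge\phi(y^*)-\phi(\bar y)\ge-C\kappa\lambda\rho+\lambda^2\rho^2/8 .
\]
So $\lambda\rho\le C\kappa$, and rounding to $y^\circ$ adds at most $\kappa$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
By Lemmas~\ref{lem:F} and~\ref{lem:oracle}, every regular draw gives a valid instance. So with probability at least $0.98\cdot\frac23$, the draw is regular, at most $B$ bits are sent and $\|\nabla f(x_{\rm out})\|\le\varepsilon$. Each of the following five events fails with probability at most $0.01$: the conclusion of Lemma~\ref{lem:global}; the conclusion of Lemma~\ref{lem:local}; all $\beta_0$ vanish; all atoms are distinct; at most $100Z/\bar b$ queries have $\beta_1=1$. Fix an outcome in which all of this holds.

\emph{Step 1: the doors open in order.} Since $\nabla f=\ell^2\varepsilon\nabla F$, Lemma~\ref{lem:F} shows that the output has $a_J>1$. By Lemma~\ref{lem:global}(a), a query with $a_t>1$ is preceded by an iteration that reveals $e_t$. In the first such iteration all queries have $a_t\le1$, so the revealing query opens door $t$. Every query in stage $t\ge2$ has $a_{t-1}>3$. By backward induction, every door is opened. If $\theta_t$ is the first iteration that opens door $t$, then $0=\theta_0<\theta_1<\dots<\theta_J\le K$, and all queries in stage $t$ come after iteration $\theta_{t-1}$.

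\emph{Step 2: most PEs stay on their own faces.} Call a pair $(i,t)$ \emph{free} if PE $i$ has a surprise for $t$, or makes more than $\bar b$ queries in stage $t$, or has $\beta_1=1$ in one of them. Otherwise call it \emph{confined}. By Lemma~\ref{lem:local}, the number of free pairs is at most
\begin{equation}\label{eq:free}
\frac{C(B\ell+nZ^4)}{\kappa^2N}+\frac{101Z}{\bar b}\le\frac{CB\ell}{\kappa^2N}+\frac{CnT}{\ell^{27}}.
\end{equation}

Let $(i,t)$ be confined. We show by induction that its set $I$ only ever contains atoms drawn by PE $i$ in stage $t$, so that $|I|\le\bar b$. An inside query with $s<0$ adds only its own atom. For an inside query with $s\ge0$, Lemma~\ref{lem:confine} gives $y'\in Y_I$ with $\|y^\circ-y'\|\le\ell\kappa/\lambda$. So every entry of $y^\circ$ outside $I$ is at most $\ell\kappa/\lambda$. These entries sum to $\sum_{j\in I}(y'_j-y^\circ_j)\le\sqrt{\bar b}\,\ell\kappa/\lambda$. All entries below the threshold therefore sum to at most $2\bar b\ell\kappa/\lambda\le\eta/(2\lambda)$. The oracle removes them, so $\hat y\in Y_I$ and $I$ does not grow.

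In particular, the noisy copies of $\zeta^t$ revealed to a confined PE are located within $\ell\kappa/\lambda_m\le1/Z$ of the face spanned by its own atoms. Different PEs have disjoint sets of at most $Z$ atoms, so their faces are at least $\sqrt{2/Z}$ apart. Hence the copies revealed to two different confined PEs are located at least $Z^{-1/2}$ apart.

\emph{Step 3: a door needs many PEs in one place.} Consider a query that opens door $t$ in iteration $\theta_t$, with rounded location $y^\circ$. It satisfies $\|z_{\rm l}-\zeta^t(y^\circ)\|\le2r$. By (R1), $z_{\rm l}\ne0$ and $\langle z_{\rm l},\zeta^t(y^\circ)\rangle\ge0.9\|z_{\rm l}\|$. Lemma~\ref{lem:global}(b) gives $\vartheta(y^\circ)\ge0.16$. Copies located farther than $Z^{-1/2}/3$ from $y^\circ$ contribute at most $Ze^{-Z/9}$ to $M\vartheta(y^\circ)$. So at least $M/10$ copies are located within that distance. By Step~1, they were all revealed between iterations $\theta_{t-1}$ and $\theta_t$.

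At least $J/2$ stages have $\theta_t-\theta_{t-1}\le2K/J$. In each of them, these copies went to at least $MJ/(20K)\ge cn/\ell^{18}\ge2$ different PEs. By Step~2, at most one of those PEs is confined. So the number of free pairs is at least
\[
\frac J2\cdot\frac{MJ}{40K}\ge\frac{cnT}{\ell^{26}}.
\]
Comparing with~\eqref{eq:free} and using~\eqref{eq:facts},
\[
B\ge\frac{cnT\kappa^2N}{\ell^{27}}=\frac{cnT\cD}{b^2\ell^{129}}\ge\frac{nT\cD}{b^2\ell^{130}}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Use Lemma~\ref{lem:share} with $h=\lceil\log_2(200nR)\rceil$. With probability at least $0.99$, the run coincides with the ideal run in which sharing never fails. We analyze the ideal run.

The vector $U$ is unbiased. In the head, sampling contributes variance at most $\|\sigma\|^2/(n\tau)\le\varepsilon^2/1000$, and rounding at most $\varepsilon^2/4000$. In the tail, sampling contributes at most $\varepsilon^2/1000$ by Lemma~\ref{lem:SD}, and so does the perturbation by~\eqref{eq:delta}. Thus $\E\|U-\nabla f(x)\|^2\le\varepsilon^2/100$. By smoothness,
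\[
f(x-U/L)\le f(x)-\frac{\|\nabla f(x)\|^2}{2L}+\frac{\|U-\nabla f(x)\|^2}{2L}.
\]
Summing over rounds gives $\E\|\nabla f(x_{\rm out})\|^2\le2L\Delta/R+\varepsilon^2/100\le\varepsilon^2/50$. So the output is accurate with probability at least $0.98$.

In every round $\E\|\nabla f(x)\|^2\le R\varepsilon^2$. So the transmitted integers have mean absolute value polynomial in $n,T,\cD$, and the heads cost $O(n\cD\log(2nT\cD))$ expected bits per round. For the tails,
\[
\E\|w_i\|^2\le\sum_{j>k}\frac{2\sigma_j^2}{\tau\delta_j^2}=\frac{2000}{\tau\varepsilon^2}\Big(\sum_{j>k}\sigma_j\Big)^2\le\frac{2n}{\|\sigma\|^2}\Big(\sum_{j>k}\sigma_j\Big)^2\le2\cD .
\]
They therefore cost $O(n(h+\cD))$ expected bits per round. By Markov's inequality, the total is within the stated bound with probability at least $0.9$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:convex}}]
Let $f_\mu(x)=f(x)+\mu\|x\|^2/2$, with minimizer $x^*$. Then $\|x^*\|^2\le2\Delta/\mu$. Consider tuples $X=(x_1,\dots,x_n)$ with a common head, with the norm $\|X\|^2=\frac1n\sum_i\|x_i\|^2$. On this space $\Phi(X)=\frac1n\sum_if_\mu(x_i)$ is $\mu$-strongly convex and $2L$-smooth, and its minimizer is $X^*=(x^*,\dots,x^*)$.

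Algorithm~\ref{alg:convex} is exactly SGD on $\Phi$ in this norm. By the definition of $\cS$, its noise variance is at most $2\|\sigma\|^2/(n\tau)+\varepsilon^2/4000\le\varepsilon^2/400$. Put $E_q=\E\Phi(X_q)-\Phi(X^*)$. Strong convexity and $\|\nabla\Phi\|^2\le4L(\Phi-\Phi(X^*))$ give
\[
\E\|X_{q+1}-X^*\|^2\le(1-\gamma\mu)\E\|X_q-X^*\|^2-\gamma E_q+\gamma^2\varepsilon^2/400 .
\]
Multiply by $(1-\gamma\mu)^{-q-1}$ and sum. The weighted mean of the $E_q$ is at most
\[
(1-\gamma\mu)^R\|x^*\|^2/\gamma+\varepsilon^2/(1600L)\le\varepsilon^2/(800L)
\]
for a suitable $R=O(T\log(2T))$. The replicas are exchangeable, so this also bounds $\E f_\mu(x_{\rm out})-f_\mu(x^*)$. With probability at least $0.9$ the gap is at most $\varepsilon^2/(80L)$. In that case $\|\nabla f_\mu(x_{\rm out})\|^2\le\varepsilon^2/20$ and $\mu^2\|x_{\rm out}\|^2\le4\mu\Delta=\varepsilon^2/50$, so $\|\nabla f(x_{\rm out})\|\le\varepsilon$.

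The recursion also bounds $L^2\E\|X_q-X^*\|^2/\varepsilon^2$ by a polynomial in $T$. Since $\|\nabla f_\mu(x_i)\|\le2L\sqrt n\|X-X^*\|$, the transmitted integers have mean absolute value polynomial in $n,T,\cS$. Each round costs $O(n\cS\log(2nT\cS))$ expected bits, and Markov's inequality completes the proof.
\end{proof}

\end{document}
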